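# Debiasing Predictions When Trials Can Read the Map: Zero, One, Two, or Arbitrarily Many Unbiased Releases under Gaussian Berkson Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian Berkson error, Tweedie's correction turns machine learning predictions into a map with unbiased group means, provided that the groups are independent of the predictions given the true outcomes. This proviso can fail as soon as the map is used to choose groups. We determine how far the "one map, many trials" approach extends when each of $K$ trials may depend, in an unknown way, on the true outcomes and on earlier releases. We keep Gaussian Berkson error and assume $N$ independent locations and a known model.

First, every protocol whose releases are computed from the predictions alone has worst-case mean squared error at least of order $\min\{1,K/N\}$. Second, for every prediction law of finite variance, we find up to universal constants the least error of $K$ location-by-location maps that remain exactly unbiased. One map exists if and only if the prediction density has finite Fisher information. Two exist if and only if its second derivative lies in the Hardy space. Three exist if and only if a Besov norm is finite, and in that case any number exist, with error linear in $K$. A predictor therefore supports zero, one, two, or arbitrarily many such maps, and all four cases occur.

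## Introduction

Wealth maps predicted from satellite imagery let researchers compare groups of villages without a new survey. The predictions shrink toward the mean, however, and so do the comparisons. Pettersson, Jerzak, and Daoud (2025) remove this attenuation by adapting Tweedie's formula (Efron 2011). An upstream team publishes a corrected map once, and any number of downstream teams reuse it. The two sides are separated by a firewall: they need not communicate.

Their guarantee requires group membership to be independent of the prediction given true wealth. But predictions of poverty are also used to decide who receives aid (Aiken et al. 2022), and researchers consult maps when choosing which regions to compare. Groups formed in this way inherit the map's errors. The upstream team could respond by publishing a new map from the same predictions, unbiased even for groups chosen from the old one. How often can it do so, and at what cost?

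We answer both questions in the Gaussian Berkson model. Proposition 1 shows that error must grow linearly in the number of trials until it is of the same order as using no correction. This holds for all releases computed from the predictions and all estimators, biased or not. Proposition 2 gives matching upper and lower bounds for exactly unbiased location-by-location maps.

One might expect every new map to require one more derivative of the prediction density. That much is indeed necessary if the maps have conditionally independent errors. Our construction shows that, without independence, the requirement stops growing at the third map.

## 1. Problem Setup & Related Work

Other remedies for attenuation collect downstream labels (Angelopoulos et al. 2023) or retrain the model (Ratledge et al. 2022). The equation $\mathbb E[h(\hat Y)\mid Y]=Y$ behind a single unbiased map also appears under label shift (Lee, Ma, and Zhao 2023). Reich (2026) describes a different failure of shrinkage corrections, in which predictions respond differently to treatment than to other variation.

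The closest methods split one observation into several: randomized splitting (Rasines and Young 2023), data fission (Leiner et al. 2025), and data thinning (Neufeld et al. 2024). In our model, the law of the prediction given the outcome is a natural exponential family. Dharamshi et al. (2023, Theorem 2) show that such a family can be thinned by addition into $K$ natural exponential families exactly when its base measure is a $K$-way convolution. We ask only that errors be martingale differences, and obtain a smoothness criterion in place of a factorization. Adaptive data analysis (Dwork et al. 2015; Russo and Zou 2016; Wang, Lei, and Fienberg 2016) also controls reuse, but its curator sees each query before answering, which the firewall forbids.

**Setup.** The pairs $(\hat Y_i,Y_i)$, $i\le N$, are independent copies of
$$Y=\hat Y+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }\hat Y .$$
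The prediction $\hat Y$ has law $p$, which we identify with its density when it has one, and variance $\gamma^2\in(0,\infty)$. Put $R^2=\gamma^2/(\gamma^2+\sigma^2)$. Both $p$ and $\sigma>0$ are known.

The upstream team computes releases $M_1,\dots,M_K$, of any form, from $\hat{\mathbf Y}$ and independent randomness. It publishes them in order. Trial $k$ forms groups $\mathbf A\in\{-1,1\}^N$ by an unknown randomized rule applied to $(\mathbf Y,M_{<k})$. Its analyst sees $(\mathbf A,M_{\le k})$ and estimates
$$\tau=\frac1N\sum_i A_iY_i .$$
For equal arms, $\tau$ is half the difference in means that a full survey would report. The minimax risk is
$$\mathcal R_{N,K}=\inf_{\text{releases, estimators}}\ \max_{k\le K}\ \sup_{\text{rules}}\ \mathbb E(\hat\tau_k-\tau)^2 .$$
For $K=1$, the rules are those with $\hat{\mathbf Y}\perp\mathbf A\mid\mathbf Y$, and Pettersson et al. use the pseudo-outcome
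$$\tilde Y=\hat Y-\sigma^2\,p'(\hat Y)/p(\hat Y).$$

Below, $c$ and $C$ are positive universal constants that may change from line to line. We write $\phi_t$ for the $\mathcal N(0,t^2)$ density, $p_t=p*\phi_t$, and $f^*$ for the uncentered Hardy–Littlewood maximal function of $f$.

## 2. Debiasing Methods and Their Limits

### 2.1 Existing Methods (Reuse, Gaussian Thinning)

Suppose that $p$ is a centered Gaussian. Then $\tilde Y=\hat Y/R^2$, and $\tilde Y-Y\sim\mathcal N(0,\nu)$ is independent of $Y$, where $\nu=\sigma^2/R^2$. If a second trial takes $A=\operatorname{sign}\tilde Y$ and reuses the map, its expected contrast is inflated by the factor $1/R^2$, however large $N$ is.

Gaussian thinning repairs this. For independent standard normals $Z_1,\dots,Z_K$ with average $\bar Z$, publish
$$H_k=\tilde Y+\sqrt{K\nu}\,(Z_k-\bar Z).\tag{1}$$
The errors $H_k-Y$ are independent $\mathcal N(0,K\nu)$ variables, independent of $Y$. Applied at each location, this gives every trial mean squared error $K\nu/N$.

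### 2.2 A Lower Bound for Every Protocol

The factor $K$ cannot be avoided by accepting bias, by coding locations jointly, or by having a favorable prediction law.

**Proposition 1 (Minimax cost of many trials).** *For every $p$, $N$ and $K$,*
$$\mathcal R_{N,K}\ \ge\ \frac{\sigma^2}{64\pi}\min\Big\{1,\frac{K}{NR^2}\Big\}.$$
*For Gaussian $p$, also $\mathcal R_{N,K}\le\sigma^2\min\{1,K/(NR^2)\}$.*

*Proof.* For the upper bound, use (1), or publish $\hat{\mathbf Y}$ and incur error at most $N^{-1}\sum_i|\varepsilon_i|$. For the lower bound, fix a protocol with worst-case risk $\alpha^2$.

*Some release says little that is new.* Let $B_i=Y_i+\sigma Z_i$ with fresh standard normals. A trial can generate these variables itself. Given $(\hat Y_i,B_i)$, the outcome is Gaussian with variance $\sigma^2/2$. The best linear predictor of $Y_i$ from $B_i$ has mean squared error $\sigma^2/(2-R^2)$. The chain rule, data processing, and the Gaussian entropy bound give
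$$\sum_k I(\mathbf Y;M_k\mid\mathbf B,M_{<k})\le I(\mathbf Y;\hat{\mathbf Y}\mid\mathbf B)\le\frac N2\log\frac{2}{2-R^2}\le\frac{NR^2}2 .$$
Fix $k$ whose term is at most $NR^2/(2K)$, and write $\mathcal D=(\mathbf B,M_{<k})$.

*A trial that earlier releases cannot detect.* The law of $Y_i$ given $(\mathcal D,Y_{<i})$ is a mixture of Gaussians of variance $\sigma^2/2$. Let $m_i$ be its median and $G_i=\operatorname{sign}(Y_i-m_i)$. The $G_i$ are independent uniform signs, independent of $\mathcal D$. Take $A_i=G_i\xi_i$, where the $\xi_i$ are fresh independent signs of mean $\theta$.

Let $P_\theta$ be the law of $(\mathbf A,W)$, where $W=(\mathcal D,M_k)$. Then $P_0$ is the product of the marginals of $P_\theta$. We use the strong data processing argument (Ahlswede and Gács 1976) that Hadar et al. (2019) applied to correlation estimation:
$$\begin{aligned}
\mathrm{KL}(P_\theta\|P_0)&=\sum_iI(A_i;W,A_{<i})\le\sum_iI(A_i;W,G_{<i})\\
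&\le\theta^2\sum_iI(G_i;W,G_{<i})=\theta^2I(\mathbf G;M_k\mid\mathcal D)\le\frac{\theta^2NR^2}{2K}.
\end{aligned}$$
The middle inequality holds because a uniform sign $G$ satisfies $I(G;X)=\mathbb E\,d(\mathbb E[G\mid X])$, where $d(s)=\sum_{j\ge1}s^{2j}/(2j(2j-1))$, and $d(\theta s)\le\theta^2d(s)$.

Choose $\theta=\min\{1,K/(NR^2)\}^{1/2}$. By Pinsker's inequality, the error probabilities of any test between $P_0$ and $P_\theta$ sum to at least $1/2$.

*An accurate estimator gives a test.* We have
$$\mathbb E[A_i(Y_i-B_i)\mid\mathcal D,Y_{<i},\xi_{<i}]=\theta\,\mathbb E\big[|Y_i-m_i|\,\big|\,\mathcal D,Y_{<i}\big]\ge\Delta:=\theta\sigma/\sqrt\pi .$$
Let $D$ be the average over $i$ of these conditional means. Then $D\ge\Delta$ under the rule $\theta$, and $D=0$ under the rule $0$. Under either rule, orthogonality of martingale differences gives
$$\Big\|N^{-1}\sum_iA_i(Y_i-B_i)-D\Big\|_2\le\sigma/\sqrt N .$$
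Under the rule $0$, the variance of $\tau$ given $(\mathbf A,\hat{\mathbf Y},M_{\le k})$ is $\sigma^2/N$, so $\sigma/\sqrt N\le\alpha$.

The statistic $U=\hat\tau_k-N^{-1}\sum_iA_iB_i$ is computed from $(\mathbf A,W)$ and therefore satisfies $\|U-D\|_2\le2\alpha$ under both rules. Testing whether $U\ge\Delta/2$ and applying Chebyshev's inequality gives $1/2\le32\alpha^2/\Delta^2$. ∎

**Remark.** Linear growth is caused by the firewall. Without it, the noise-addition method of adaptive data analysis achieves $(1+2\sqrt K)\nu/N$ for Gaussian $p$. Let the upstream team see $\mathbf A$ and publish only $N^{-1}\sum_iA_i\tilde Y_i$ plus $\mathcal N(0,\nu\sqrt K/N)$ noise.

To verify the bound, put $u=\mathbf A/\sqrt N$ and $\mathbf e=\tilde{\mathbf Y}-\mathbf Y$. Given $\mathbf Y$, the trials' randomness and earlier answers, $\mathbf e$ is Gaussian with covariance $\Sigma\preceq\nu I$. Its conditional mean is a martingale whose increments have conditional second moment $\|\Sigma u\|^2/(u^\top\Sigma u+\nu\sqrt K)\le\nu/\sqrt K$. Hence $\mathbb E(u^\top\mathbf e)^2\le\nu+\nu\sqrt K$, and adding the noise variance gives the claim.

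### 2.3 Sequential Tweedie Corrections

We now turn to non-Gaussian $p$, where Tweedie's correction is nonlinear. Let $H_1,\dots,H_K$ be computed from a single $\hat Y$ and independent randomness. Call them *sequentially unbiased* if they have finite variance and
$$\mathbb E[H_k\mid Y,H_1,\dots,H_{k-1}]=Y\qquad(k\le K).\tag{2}$$
Let $V_K$ be the infimum of $\max_k\mathbb E(H_k-Y)^2$ over such sequences, with $V_K=\infty$ if there are none.

Apply such a sequence independently at each location. Given the outcomes, the earlier maps and $\mathbf A$, the errors of map $k$ are independent and centered. Thus $N^{-1}\sum_iA_iH_{ik}$ is unbiased under every rule, and $\mathcal R_{N,K}\le V_K/N$. Condition (2) is also necessary for this unbiasedness, since a rule may set $A_i$ to the sign of the conditional bias.

Define
$$S_1(p)=\int\frac{(p')^2}{p},\qquad S_2(p)=\int\sup_{t>0}|p_t''(x)|\,dx,\qquad S_3(p)=\int_0^\infty\|p_t'''\|_1\,dt ,$$
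where $S_1=\infty$ unless $p$ is an absolutely continuous density. These are the Fisher information, the Hardy $H^1$ norm of $p''$, and the Besov $\dot B^2_{1,1}$ norm of $p$.

**Proposition 2 (Cost of sequential unbiasedness).** *For every $p$, $\sigma$ and $K\ge1$, with infinite values allowed,*
$$cK\big(\sigma^2+\sigma^4S_{\min(K,3)}(p)\big)\ \le\ V_K\ \le\ CK\big(\sigma^2+\sigma^4S_{\min(K,3)}(p)\big).$$
*Moreover, $V_1=\sigma^2+\sigma^4S_1(p)$, attained by Tweedie's correction when finite. Finally, $V_K\ge KV_1$, with equality for Gaussian $p$.*

Together with Proposition 1, this shows that $\mathcal R_{N,K}$ has order exactly $\min\{1,K/N\}$ for each fixed $p$ and $\sigma$ with $S_3(p)<\infty$.

Each $S_j$ scales as an inverse squared length, so we set $\sigma=1$ in the proof.

### 2.4 Necessity of the Three Conditions

Write $e_k=H_k-Y$, and let $\mathcal F_k$ be generated by $Y,H_1,\dots,H_k$. The following identity is a sequential converse to the Stein-type identity for exponential families (Hudson 1978).

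**Proposition 3 (Errors act as scores).** *Under (2), every Schwartz function $f$ satisfies*
$$\mathbb E[f'(\hat Y)\mid\mathcal F_{k-1}]=\mathbb E[e_kf(\hat Y)\mid\mathcal F_{k-1}].$$

*Proof.* Let $W$ be a bounded function of $H_{<k}$. Integrating out $\varepsilon$ gives
$$\mathbb E\big[W(e_k-i\xi)e^{i\xi\hat Y+i\eta Y}\big]=e^{-\eta^2/2}\,\mathbb E\big[W\big(H_k-\hat Y-i(\xi+\eta)\big)e^{i(\xi+\eta)\hat Y}\big].$$
The last expectation depends only on $\xi+\eta$, and (2) makes the left side vanish when $\xi=0$. Both sides therefore vanish for all $\xi,\eta$. Integrate in $\xi$ against the Fourier transform of $f$, and use uniqueness of Fourier transforms in $\eta$. ∎

We also use the variational formula for Fisher information (Huber 1981, Theorem 4.2). For any law $q$, $S_1(q)$ is the least $s\in[0,\infty]$ such that $(\int f'\,dq)^2\le s\int f^2dq$ for all $f\in C_c^1$ with $\int f^2dq>0$. By approximation, a fixed countable family of smooth $f$ suffices.

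*Proof of the lower bounds in Proposition 2.*

**One map.** Proposition 3 gives $\mathbb Ef'(\hat Y)=\mathbb E[(H_1-\hat Y)f(\hat Y)]$. By Cauchy–Schwarz,
$$\mathbb Ee_1^2=1+\mathbb E(H_1-\hat Y)^2\ge1+S_1(p).$$
In particular, $V_K\ge1$ for all $K$.

**Two maps.** Let $q$ be the conditional law of $\hat Y$ given $\mathcal F_1$. Proposition 3 with $k=2$ gives $S_1(q)\le\mathbb E[e_2^2\mid\mathcal F_1]$ almost surely. With $k=1$ and $f$ a derivative of $\phi_t(x-\cdot)$, it gives
$$p_t''=-\mathbb E[e_1q_t'],\qquad p_t'''=-\mathbb E[e_1q_t''].\tag{3}$$
Put $u=\sqrt q$, so that $\|u\|_2=1$ and $\|u'\|_2^2=S_1(q)/4$. We bound $q_t'$ by a product of maximal functions, in the manner of Coifman et al. (1993). Since $\int\phi_t'=0$ and $|u(z)-u(x)|\le|z-x|\,(u')^*(x)$,
$$|q_t'(x)|\le(u')^*(x)\int|x-z|\,|\phi_t'(x-z)|\,\big(u(z)+u(x)\big)\,dz\le C\,(u')^*(x)\,u^*(x).$$
The $L^2$ maximal inequality yields $\int\sup_t|q_t'|\le C\sqrt{S_1(q)}$. By (3), $S_2(p)\le C\|e_1\|_2\|e_2\|_2$. Hence $S_2(p)\le CV_2$.

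**Three maps.** Apply Proposition 3 with $k=2$ and then $k=3$:
$$q_t''(x)=\mathbb E[e_2e_3\,\phi_t(x-\hat Y)\mid\mathcal F_1].$$
Let $m=\mathbb E[|e_2e_3|\mid\mathcal F_1]$. Since $\|\phi_t''\|_1\le t^{-2}$, we get $\|q_t''\|_1\le\min\{m,t^{-2}\}$. The integral of this minimum over $t>0$ is $2\sqrt m$. By (3),
$$S_3(p)\le2\,\mathbb E\big[|e_1|\sqrt m\big]\le2\|e_1\|_2\big(\|e_2\|_2\|e_3\|_2\big)^{1/2}.$$
Hence $S_3(p)\le2V_3$.

**More maps.** The errors $e_k$ are orthogonal, and averages over consecutive disjoint blocks still satisfy (2). One block gives $V_K\ge KV_1$, with equality for Gaussian $p$ by (1). Three blocks give $V_K\ge\lfloor K/3\rfloor V_3$. ∎

### 2.5 Constructing the Maps

Tweedie's correction remains valid conditionally on extra information. Let $L$ be a countably valued label drawn from $\hat Y$ and independent randomness. Let $g_\ell$ be the sub-density of $\hat Y$ on $\{L=\ell\}$, and assume that it is absolutely continuous with $g_\ell'\in L^1$. If an integrable $H$, also drawn from $\hat Y$ and independent randomness, satisfies
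$$\mathbb E[H\mid\hat Y=x,L=\ell]=x-g_\ell'(x)/g_\ell(x),\tag{4}$$
then $\mathbb E[H\mid Y,L]=Y$. Indeed, $\{(x-y)g_\ell(x)-g_\ell'(x)\}\phi_1(y-x)$ is the $x$-derivative of $-g_\ell(x)\phi_1(y-x)$, so it integrates to zero.

Publishing a noisy version of (4) makes the conditional density rougher. We restore its smoothness by splitting it into smooth nonnegative pieces and conditioning on the piece.

An *$r$-piece* with center $z$, width $\delta\in(0,1]$ and height $h$ is a function
$$g(x)=h\,v\big((x-z)/\delta\big)^8,$$
where $v\ge0$ vanishes off $[-1,1]$ and its weak derivatives satisfy $\|v^{(j)}\|_\infty\le1$ for $0\le j\le r$. Its *price* is $h/\delta$. The functionals $S_j$ are homogeneous of degree one, and we apply them also to sub-densities.

**Proposition 4 (Positive decomposition).** *If $S_2(p)<\infty$, then $p$ is almost everywhere a countable sum of $2$-pieces of total price at most $C(1+S_2(p))$. The same holds with $S_3$ and $4$-pieces.*

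Appendix A gives the proof. The difficulty is that the usual atomic decompositions have signed terms, which cannot serve as probabilities.

Next we round Tweedie's correction at random. Let $\kappa$ be the convolution of $(1-|s|)_+$ with an even smooth density supported in $[-1,1]$. Then
$$\sum_{j\in\mathbb Z}\kappa(w-j)=1,\qquad\sum_{j\in\mathbb Z}j\,\kappa(w-j)=w .$$
For a piece $g$, put $w(x)=\delta\{x-z-g'(x)/g(x)\}$. Given $\hat Y=x$, draw an integer $Q$ equal to $j$ with probability $\kappa(w(x)-j)$. Then $z+Q/\delta$ satisfies (4), and the sub-density on $\{Q=j\}$ is $g_j=g\,\kappa(w-j)$.

**Proposition 5 (One rounded step).** *For a $2$-piece,*
$$\sum_j(j/\delta)^2\|g_j\|_1\le Ch/\delta,\qquad\sum_jS_1(g_j)\le Ch/\delta .$$
*For a $4$-piece, also $\sum_jS_3(g_j)\le Ch/\delta$.*

Appendix B gives the proof.

*Proof of the upper bounds in Proposition 2.*

**One map.** Tweedie's correction satisfies (4) with a constant label and has error $1+S_1(p)$.

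**Two maps.** Write $p=\sum_\ell g_\ell$ in $2$-pieces. Draw $L=\ell$ with probability $g_\ell(\hat Y)/p(\hat Y)$, draw $Q$, and publish $H_1=z+Q/\delta$. Let $H_2$ be the right side of (4) for the label $(L,Q)$. This label determines $H_1$, so (2) holds. Since $|\hat Y-z|\le1$, Propositions 4 and 5 bound both errors by $C(1+S_2(p))$.

**Three or more maps.** Build a countable tree of $4$-pieces. Generation $0$ is the decomposition of $p$. The children of a piece $g$ come from decomposing each nonzero $g_j$ by Proposition 4. Their total price is at most
$$C\sum_j\big(\|g_j\|_1+S_3(g_j)\big)\le C_0\,h/\delta$$
for a universal $C_0\ge1$. Generation $n$ therefore has total price at most $CC_0^n(1+S_3(p))$.

Given $\hat Y$, draw a path down the tree, alternating between a piece and its integer $Q$. Each piece is chosen with probability proportional to its value at $\hat Y$, within the decomposition just reached. Let $L_n$ be the path up to generation $n$, and let $z_n,\delta_n,Q_n$ belong to its last piece. By induction, that piece is the sub-density of $\hat Y$ for the label $L_n$.

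Publishing $z_n+Q_n/\delta_n$ at every step would satisfy (2), but our error bound would grow exponentially. Instead we descend rarely and use inverse probability weighting. Let $\omega_1,\dots,\omega_K$ be independent Bernoulli$(1/K)$ coins, independent of everything else. Put $n(k)=\sum_{l<k}\omega_l$, and publish
$$H_k=z_{n(k)}+K\omega_k\,Q_{n(k)}/\delta_{n(k)} .$$
Condition on $\omega_{<k}$. The earlier maps are then functions of $L_{n(k)}$, and $H_k$ satisfies (4) for that label. This proves (2). Finally, Proposition 5 gives
$$\mathbb E(H_k-Y)^2\le3+CK\big(1+S_3(p)\big)\,\mathbb E\,C_0^{\,n(k)},$$
and $\mathbb E\,C_0^{\,n(k)}\le(1+C_0/K)^K\le e^{C_0}$. ∎

## 3. Examples

**Proposition 6 (Zero, one, two, or arbitrarily many).** *The supremum of those $K$ with $V_K<\infty$, taken as $0$ if there are none, is $0$, $1$, $2$ or $\infty$. It does not depend on $\sigma$. Each value occurs, as in the table, where $\beta$ is any even, smooth, compactly supported density.*

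| Prediction density | Number of maps |
|---|---|
| Uniform on an interval | $0$ |
| Laplace | $1$ |
| $\beta(x)\big(1+\sum_{j\ge1}j^{-1}4^{-j}\sin(2^jx)\big)$ | $2$ |
| Any $p$ with $p'''\in L^1$; also $p\propto\exp(-\lvert x\rvert^{3/2})$ | $\infty$ |

*Proof.* The first two claims follow from Proposition 2. The uniform density has jumps, so $S_1=\infty$.

The Laplace density $\frac12e^{-|x|}$ has $S_1=1$ and $p_t''=p_t-\phi_t$. Taking $t=|x|$ gives $\sup_t|p_t''(x)|\ge c/|x|-1/2$, so $S_2=\infty$.

In the third row, $p''$ is compactly supported and lies in $L^2$, because $\sum j^{-2}<\infty$. Thus $\sup_t|p_t''|\le(p'')^*$ is locally integrable. It is also $O(|x|^{-3})$ at infinity, so $S_2<\infty$. The Fourier transform $\hat p$ satisfies $|\hat p(2^j)|=\frac12j^{-1}4^{-j}+O(8^{-j})$, and
$$\|p_t'''\|_1\ge\xi^3e^{-t^2\xi^2/2}|\hat p(\xi)|\qquad(\xi>0).$$
Taking $\xi=2^j$ shows that $t\in[2^{-j-1},2^{-j}]$ contributes at least $c/j$ to $S_3$ for large $j$. Hence $S_3=\infty$.

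In the last row, $\|p_t'''\|_1\le Ct^{-3}$ handles $t\ge1$. For $t\le1$, the norm is bounded if $p'''\in L^1$. For $p\propto e^{-|x|^{3/2}}$ it is $O(t^{-1/2})$, because $\|p''(\cdot+s)-p''\|_1\le C|s|^{1/2}$. So $S_3<\infty$. ∎

**Remark.** Splitting into independent parts cannot replace our construction. Suppose that $K$ unbiased maps of finite variance are independent given $Y$. Products of their errors are then conditionally integrable, and iterating Proposition 3 gives
$$\mathbb E[f^{(K)}(\hat Y)\mid Y]=\mathbb E[e_1\cdots e_Kf(\hat Y)\mid Y].$$
The conditional density is proportional to $p(x)\phi_1(Y-x)$, so $p$ must have a locally integrable $K$-th derivative. For $p\propto e^{-|x|^{3/2}}$, three independent maps are therefore impossible, while any number of sequentially unbiased maps exist.

## 4. Discussion and Conclusion

For a single trial, Tweedie's correction has the least error among unbiased maps. When later trials can read earlier releases, a firewall makes the worst-case error grow linearly with their number, until it reaches the order of the uncorrected error. Exact unbiasedness can be kept for any number of trials precisely when it can be kept for three.

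These conclusions have a specific scope:

- All trials concern the same outcomes and predictions. New imagery could supply new information.
- The lower bound is a worst case over unknown assignment rules. Known rules can be easier.
- The target is the contrast that ground truth would give. A causal reading needs the usual design assumptions.
- The four-way classification concerns exact unbiasedness and does not rule out maps with small bias. Proposition 1 does cover those maps.
- The construction uses the true $p$ and $\sigma$, and we have not optimized its constants. We do not study the effect of estimating these inputs.

## A. Deriving the Positive Decomposition

### Signed atoms

An *$r$-atom* on a compact interval $J$ is a function $a$ that vanishes off $J$ and has $\|a^{(j)}\|_\infty\le|J|^{1-j}$ for $0\le j\le r$. We first show that $p$ is a $C^1$ density with
$$p'=\sum_i\lambda_ia_i',\qquad\lambda_i>0,\qquad\Lambda:=\sum_i\lambda_i<\infty,\tag{5}$$
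where $a_i$ is an $r$-atom on $J_i$. We get $r=2$ and $\Lambda\le CS_2$ in the first case of Proposition 4, and $r=4$ and $\Lambda\le CS_3$ in the second.

*First case.* We use the atomic decomposition of $H^1$ (Fefferman and Stein 1972; Coifman 1974; Stein 1993, Chapter III, §§1–2). If a tempered distribution $f$ has $\sup_t|f*\phi_t|\in L^1$, then $f=\sum_i\lambda_ib_i$ with $\sum_i\lambda_i\le C\|\sup_t|f*\phi_t|\|_1$. Here $b_i$ is supported in an interval $J_i$, $|b_i|\le|J_i|^{-1}$, and $\int b_i=\int xb_i=0$.

Apply this to $f=p''$, and let $a_i$ be the compactly supported second primitive of $b_i$. The series in (5) converges uniformly, vanishes at infinity, and differs from $p'$ by a constant. That constant is zero because $p$ has finite mass.

*Second case.* We follow Frazier and Jawerth (1985). Choose an even $\zeta\in C_c^\infty(-1,1)$ with $\hat\zeta\ge0$ and $\int_0^\infty s^3\hat\zeta(s)e^{-s^2/2}ds=1$. Then
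$$p'(x)=\int_0^\infty\!\!\int p_t'''(z)\,\zeta''\Big(\frac{x-z}t\Big)\,dz\,dt .$$
Indeed, the integral converges absolutely. Its truncations in $t$ have Fourier transforms $i\xi\hat p(\xi)$ times multipliers that increase to $1$ for $\xi\neq0$.

Cut the domain into boxes $2^j\le t<2^{j+1}$, $l2^j\le z<(l+1)2^j$. The integral of $p_t'''(z)\,t\,\zeta'((x-z)/t)$ over a box is a $4$-atom times $C\iint_{\text{box}}|p_t'''|$. This proves (5).

### A partition of unity

We need the following form of Whitney's partition. Let $\rho:\mathbb R\to[0,1]$ be $1$-Lipschitz. There are intervals $T_n=[z_n-\delta_n,z_n+\delta_n]$ of bounded overlap, with $\delta_n=\rho(z_n)/2>0$, and smooth $\chi_n\ge0$ supported inside $T_n$, such that
$$\sum_n\chi_n^8=\mathbf 1_{\{\rho>0\}},\qquad\|\chi_n^{(j)}\|_\infty\le C\delta_n^{-j}\ \ (j\le4),\qquad\delta_n\le\rho\le3\delta_n\text{ on }T_n.\tag{6}$$
To obtain them, space the $z_n$ at distance $1/4$ in the metric $dx/\rho$ on each component of $\{\rho>0\}$. The middle halves of the $T_n$ cover that set, and each point lies in at most nine of the $T_n$. Take bumps $\beta_n$ equal to $1$ on the middle halves, and set $\chi_n=\beta_n/(\sum_l\beta_l^8)^{1/8}$.

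### Intervals on which the density dominates the atoms

The next step is in the spirit of Fefferman and Phong's (1978) localization of nonnegative functions. Put
$$F(x)=\sum_i\lambda_i\min\Big\{\frac1{|J_i|},\frac{|J_i|}{\operatorname{dist}(x,J_i)^2}\Big\},\qquad\text{so that }\int F=5\Lambda .$$
The remainder $|a_i(x+s)-a_i(x)-sa_i'(x)|$ is at most $s^2/|J_i|$. For $x\notin J_i$, it is also at most $|J_i|\mathbf 1\{|s|\ge\operatorname{dist}(x,J_i)\}$. Summing gives
$$|p(x+s)-p(x)-sp'(x)|\le F(x)s^2 .$$
Since $p(x+s)\ge0$ for all $s$, it follows that $p'(x)^2\le4F(x)p(x)$ wherever $F(x)<\infty$.

For a compact interval $T$, let $m_T=\min_Tp$ and
$$\Gamma(T)=\sum_{i:\,J_i\cap T\ne\emptyset}\lambda_i\min\{|J_i|,|T|^2/|J_i|\}.$$
Call $T$ *good* if $|T|\le1$, $m_T>0$, $\max_Tp\le2m_T$, and $\Gamma(T)\le m_T/8$. Let $\rho(x)$ be the supremum of the radii of good intervals centered at $x$, or $0$ if there are none. Subintervals of good intervals are good, so $\rho$ is $1$-Lipschitz.

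Suppose that $p(x)>0$ and $F(x)<\infty$. Let $T$ be centered at $x$ with radius $\min\{\frac12,\frac18\sqrt{p(x)/F(x)}\}$. The bounds above give $|p-p(x)|\le p(x)/3$ on $T$. Comparing terms gives $\Gamma(T)\le|T|^2F(x)\le p(x)/16$. So $T$ is good, and
$$p(x)/\rho(x)^2\le4p(x)+64F(x).$$
Now apply (6) to $\rho$. Each $T_n$ is good, $p=\sum_np\chi_n^8$ almost everywhere, and
$$\sum_n\frac{m_{T_n}}{\delta_n}\le C\int_{\{\rho>0\}}\frac p{\rho^2}\le C(1+\Lambda).\tag{7}$$

### Making the atoms positive

Fix $T=T_n$. Call $i$ *small* if $J_i$ meets $T$ and $|J_i|\le|T|$. Write
$$p=f_0+\sum_{i\text{ small}}f_i,\qquad f_i=\lambda_i(2|J_i|+a_i).$$
Each $f_i$ takes values in $[\lambda_i|J_i|,3\lambda_i|J_i|]$. Their sum is at most $3\Gamma(T)$, so $\frac58m_T\le f_0\le2m_T$ on $T$.

On $T$, the derivative $f_0'$ involves only atoms that meet $T$ and are longer than $T$. Hence $|f_0^{(j)}|\le\Gamma(T)|T|^{-j}$ for $2\le j\le r$. The mean value theorem then gives $|f_0'|\le Cm_T/|T|$. It follows that $f_0\chi_n^8=(f_0^{1/8}\chi_n)^8$ is an $r$-piece of width $\delta_n$ and height $Cm_T$. By (7), these pieces have total price at most $C(1+\Lambda)$.

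For a small $i$, apply (6) again, this time to
$$\rho_i(x)=\min\{|T|,\ |J_i|+\operatorname{dist}(x,J_i)\}.$$
This gives functions $\chi_{il}$ of widths $\delta_{il}\le\delta_n$. Keep those whose intervals meet $T$; these intervals lie in the concentric triple $3T$. If such an interval meets $J_i$, then $\delta_{il}\le|J_i|$. Otherwise $f_i$ is constant on it. In both cases, $f_i\chi_n^8\chi_{il}^8$ is an $r$-piece of width $\delta_{il}$ and height $C\lambda_i|J_i|$. These pieces sum to $f_i\chi_n^8$, and their total price is at most
$$C\lambda_i|J_i|\sum_l\delta_{il}^{-1}\le C\lambda_i|J_i|\int_{3T}\rho_i^{-2}\le C\lambda_i .$$

If $i$ is small for $T_n$, then $T_n$ contains an endpoint of $J_i$. By bounded overlap, this happens for at most $18$ values of $n$. Summing over $i$ and $n$ adds at most $C\Lambda$ to the price, which proves Proposition 4. ∎

## B. Bounds for the Rounded Step

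Let $g$ be an $r$-piece with $r\in\{2,4\}$, and use the variable $u=(x-z)/\delta$. On $\{v>0\}$ we have $w=\delta^2u-8v'/v$. Since $v\le1$,
$$|\partial_u^kw|\le Cv^{-k-1}\qquad(0\le k\le r-1).$$
The chain and product rules give
$$|\partial_u^kg_j|\le Ch\,v^{8-2k}\,\mathbf 1\{|w-j|\le2\}\qquad(0\le k\le r-1).\tag{8}$$
These derivatives are bounded and tend to zero as $v\to0$. Extended by zero, they are therefore the weak derivatives of $g_j$ on the whole line. At each point, at most five indices $j$ contribute.

For a contributing index, $|j|\le C/v$. Hence
$$\sum_j(j/\delta)^2\|g_j\|_1\le\frac{Ch}\delta\int v^6\,du\le\frac{Ch}\delta .$$

Because $\kappa$ is nonnegative with bounded second derivative, $(\kappa')^2\le C\kappa$. Therefore
$$\sum_jS_1(g_j)\le\frac{Ch}\delta\int\big(v^6+v^8(\partial_uw)^2\big)\,du\le\frac{Ch}\delta .$$

Finally, let $r=4$. By (8), $\sum_j\|\partial_x^3g_j\|_1\le Ch\delta^{-2}$. Also $\sum_j\|g_j\|_1\le2h\delta$. Splitting the integral that defines $S_3$ at $t=\delta$ gives
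$$S_3(g_j)\le\delta\,\|\partial_x^3g_j\|_1+C\delta^{-2}\|g_j\|_1 .$$
Summing over $j$ proves Proposition 5. ∎
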